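\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\iprod}[1]{\langle#1\rangle}
\DeclareMathOperator{\supp}{supp}

\title{Sparse PCA Beyond Covariance Thresholding\\ via an Exchange Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse PCA in the Wishart model asks for an estimate of a $k$-sparse unit vector $v\in\R^d$ from $n$ independent samples of $N(0,\Id+\beta vv^\top)$. Novikov \cite{Nov23} showed that for $t\ll k\lesssim n$ such an estimate can be found in time $n\cdot d^{O(t)}$ whenever
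\[
\beta\gtrsim \frac{k}{\sqrt{tn}}\sqrt{\log\Big(2+\frac{td}{k^2}\Big(1+\frac dn\Big)\Big)}\,.
\]
We give a short proof of this theorem, for arbitrary $k$-sparse $v$ and under weaker conditions on $n$, $k$ and $t$.

The proof has two lemmas. One is the usual union bound for a Gaussian matrix on sparse vectors. The other rests on an elementary inequality that compares a coordinate the algorithm discards with one it keeps. We need no search over thresholds, no split into large and small coordinates, no list decoding and no sample splitting. The same argument gives Novikov's guarantee for the sparse planted vector problem without semidefinite programming.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns sparse principal component analysis in the \emph{Wishart}, or \emph{spiked covariance}, model. The input is a matrix $Y\in\R^{n\times d}$ whose rows are independent samples of $N(0,\Id+\beta vv^\top)$. Both the signal strength $\beta>0$ and the unit vector $v$ are unknown, and $v$ has at most $k$ nonzero entries. We look for a unit vector $\hat v$ with $|\iprod{\hat v,v}|\ge0.99$. To keep the formulas short, we review earlier work in the regime\footnote{The symbols $O$, $\Omega$, $\lesssim$ and $\gtrsim$ suppress absolute constants only.} $n\ge\Omega(d)$. Our theorems do not assume this.

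\paragraph{Classical settings.}
Maximizing $\norm{Yx}$ over all $k$-sparse unit vectors $x$ succeeds once $\beta\gtrsim\sqrt{k\log(ed/k)/n}$, which is statistically optimal \cite{VL12,BR13}, but it takes time $n\cdot d^{O(k)}$. In polynomial time, ordinary PCA succeeds for $\beta\gtrsim\sqrt{d/n}$, Diagonal Thresholding \cite{JL09} for $\beta\gtrsim k\sqrt{\log(d)/n}$, and Covariance Thresholding \cite{KNV15,DM16} for $\beta\gtrsim k\sqrt{\log(2+d/k^2)/n}$. The exact phase transition of Covariance Thresholding at $k\approx\sqrt d$ was later determined in \cite{FMR25}.

Ding, Kunisky, Wein and Bandeira \cite{DKWB19} and Holtzman, Soffer and Vilenchik \cite{HSV20} traded time for signal strength by enumerating \emph{seeds} of $t$ coordinates. Their algorithms take time $n\cdot d^{O(t)}$ and need $\beta\gtrsim k\sqrt{\log(d)/(tn)}$. Novikov \cite{Nov23} replaced $\log d$ by $\log(2+td/k^2)$, adapting a planted clique technique of Alon, Krivelevich and Sudakov \cite{AKS98}. At $k\approx\sqrt d$ his theorem beats Covariance Thresholding by any desired constant factor in polynomial time. His is the only earlier proof of this theorem that we know of, and our purpose is to give a simpler one.

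\subsection{Results}

We write the input as
\begin{equation}\label{eq:model}
Y=\sqrt\beta\,uv^\top+W,\qquad u\sim N(0,1)^n\ \text{ and }\ W\sim N(0,1)^{n\times d}\ \text{ independent.}
\end{equation}

\paragraph{Classical settings.}
The statement we reprove is the main theorem of \cite{Nov23}.

\begin{theorem}[The Wishart model; {\cite[Theorem 1.1]{Nov23}}]\label{thm:main}
There are an absolute constant $C$ and an algorithm with the following property. Let $n,d,k,t\in\N$, let $v\in\R^d$ be a $k$-sparse unit vector, and let $Y$ be as in \eqref{eq:model}. Suppose that $n\ge Ck$, $k\ge Ct\log^2d$ and
\[
\beta\ge C\,\frac{k}{\sqrt{tn}}\sqrt{\log\Big(2+\frac{td}{k^2}\Big(1+\frac dn\Big)\Big)}\,.
\]
On input $(Y,k,t)$ the algorithm takes time $n\cdot d^{O(t)}$ and returns a unit vector $\hat v$ that satisfies $|\iprod{\hat v,v}|\ge0.99$ with probability $1-o(1)$ as $d\to\infty$.
\end{theorem}

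We deduce it from Theorem~\ref{thm:technical}, which gives correlation $1-\delta$ at the cost of a factor $\delta^{-2}$ in $\beta$, as does \cite[Theorem 3.1]{Nov23}. Our side conditions do not involve $\delta$, and they allow every $t\le k$. The choice $t=1$ gives the rate of Covariance Thresholding, and $t=k$ gives the statistically optimal rate; see Table~\ref{table:estimators}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
Estimator & Sufficient $\beta$, up to a constant & Time\\
\hline\hline
Exhaustive search & $\sqrt{\frac kn\log(ed/k)}$ & $n\cdot d^{O(k)}$\\
\hline
Covariance Thresholding & $\frac{k}{\sqrt n}\sqrt{\log(2+d/k^2)}$ & $n\cdot d^{O(1)}$\\
\hline
\cite{DKWB19,HSV20} & $\frac{k}{\sqrt{tn}}\sqrt{\log d}$ & $n\cdot d^{O(t)}$\\
\hline
\cite{Nov23} and Algorithm~\ref{alg:main} & $\frac{k}{\sqrt{tn}}\sqrt{\log(2+td/k^2)}$ & $n\cdot d^{O(t)}$\\
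\hline
\end{tabular}
\caption{Guarantees for $n\ge\Omega(d)$, with side conditions omitted.}\label{table:estimators}
\end{table}

\paragraph{The sparse planted vector problem.}
Let $B\in\R^{n\times d}$ have $n-1$ independent standard Gaussian rows and one row $\lambda v^\top$, where $v$ is a $k$-sparse unit vector and $\lambda$ is the length of an independent $N(0,1)^d$ vector. We observe $Y=RB$ for an unknown orthogonal matrix $R$. Novikov treats this problem as sparse PCA with adversarial perturbations, using semidefinite programming. Our proof applies to it directly.

\begin{corollary}[The sparse planted vector problem; {\cite[Corollary 1.3]{Nov23}}]\label{cor:planted}
There is an absolute constant $C$ with the following property. If $d>n\ge Ck$, $k\ge Ct\log^2d$ and $k\le\frac1C\,d\sqrt{t/n}$, then Algorithm~\ref{alg:main} applied to $Y=RB$ takes time $d^{O(t)}$, and $|\iprod{\hat v,v}|\ge0.99$ with probability $1-o(1)$ as $d\to\infty$.
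\end{corollary}

We do not address the extensions in \cite{Nov23} to general adversarial perturbations, the Wigner model and heavy-tailed noise.

\section{Techniques}

As in \cite{DKWB19,Nov23}, a seed is a vector $s\in\{0,\pm1\}^d$ with $t$ nonzero entries. It gives coordinate $i$ the score $|(Y^\top Ys)_i|$. We extend each seed to a set of exactly $m$ coordinates by taking the highest scores, and we maximize $\norm{Yx}$ over the unit vectors supported in one of these sets. For this overview think of $n\ge d\ge k^2/t$. Then $m\approx k^2/t$, and we put $L\approx\log(ed/m)$.

\paragraph{One union bound for all seeds.}
In this regime the condition of Theorem~\ref{thm:main} reads $\beta\gtrsim\sqrt{m\log(ed/m)/n}$. This is the condition under which exhaustive search succeeds at sparsity $m$. It therefore controls the noise on every set of size $m$, whichever seed produced the set and however the set depends on the data. What remains is to show that one seed yields a set containing most of the signal.

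\paragraph{Absorbing the cross terms.}
Rotating the sample space gives the exact identity $Y^\top Y=yy^\top+Z^\top Z$. Here $y$ is a noisy multiple of $v$ with $\norm{y_{\supp(v)}}^2\approx\beta n$, and $Z$ is a Gaussian matrix independent of $y$. We regard $y$ as the signal and read the good seed off $y$, taking the signs of its $t$ largest entries on $\supp(v)$. For this seed $Y^\top Ys=cy+\xi$, where $c$ is the sum of the magnitudes of those entries. Outside the seed, the single noise term $\xi$ has conditionally independent Gaussian entries of order $\sqrt{nt}$.

\paragraph{The exchange inequality.}
Suppose that $i\in\supp(v)$ is discarded and $j\notin\supp(v)$ is kept. Comparing their scores gives $c\,(|y_i|-|y_j|)\le|\xi_i|+|\xi_j|$. The choice of the seed gives $c\ge t|y_i|$. Together these imply
\[
y_i^2\le y_j^2+\frac2t\big(|\xi_i|+|\xi_j|\big).
\]
The quantity $c$, which depends on the shape of $v$, has dropped out. Among the many kept coordinates outside $\supp(v)$, one has $y_j^2\lesssim L$ and $|\xi_j|\lesssim\sqrt{ntL}$. Summing over $i$ shows that the discarded signal has squared norm $O(k\sqrt{nL/t})$. The hypothesis of Theorem~\ref{thm:main} says that this is small compared with $\beta n$.

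\begin{remark*}[Comparison with the proof in \cite{Nov23}]
The plan of screening coordinates by their scores and running PCA on a submatrix much larger than $k\times k$ is Novikov's. His proof uses six lemmas in its Section~3 and six more from its appendices. It selects coordinates by a threshold that depends on $\beta$, so it tries a grid of thresholds and counts the survivors with a Chernoff bound. It shows that the signal survives by a case distinction on the mass of the seed, a split of $v$ into large and small entries, and separate estimates of three noise terms. It then produces a list of eigenvectors, which a further stage truncates and tests. Here the fixed size $m$ removes the grid, the count and the last stage, and the exchange inequality replaces the case analysis.
\end{remark*}

\begin{remark*}[Comparison with the algorithm from \cite{HSV20}]
Completing every seed greedily and keeping the submatrix with the largest eigenvalue is the scheme of \cite{HSV20}. They complete to size $k$, analyze vectors whose nonzero entries all equal $1/\sqrt k$, and recover the whole support, which costs a full logarithm. Algorithm~\ref{alg:main} is their scheme with Novikov's scores and a larger completion size. Keeping a fixed number of coordinates greater than $k$ is also familiar from the truncated power method \cite{YZ13,KSTZ26}.

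The rotation is standard, and the link it gives to planted sparse vectors was observed in \cite{dKNS20}. Our last step is the usual analysis of exhaustive search, as in \cite{VL12,BR13,HSV20}. To our knowledge, the new points are the choice of the seed from $y$, the exchange inequality, and the fact that one value of $m$, independent of $\beta$, serves both halves of the proof.
\end{remark*}

\section{The Wishart Model}\label{sec:wishart}

\paragraph{Notation.}
We write $[d]=\{1,\dots,d\}$, $\norm{\cdot}$ for the Euclidean norm and $\log$ for the natural logarithm. The vector $x_J$ agrees with $x$ on $J\subseteq[d]$ and is zero elsewhere. A matrix distributed as $N(0,1)^{p\times q}$ has independent standard Gaussian entries, and likewise for vectors. In this section, \emph{with high probability} means with probability $1-O(e^{-\min\{n,k,d\}/16})$. The only outside results we use are the two classical tail bounds in Appendix~\ref{sec:concentration}.

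\medskip
For $1\le t\le k$ put
\[
\Lambda=2+\frac{td}{k^2}\Big(1+\frac dn\Big),\qquad
L=1+\log\Lambda,\qquad
m=\min\big\{d,\ 2k+\lfloor d/\Lambda\rfloor\big\},\qquad
\Delta=k\sqrt{nL/t}\,.
\]

\begin{algorithm}\label{alg:main}
Given $Y$, $k$ and $t$, compute $M=Y^\top Y$.
\begin{enumerate}
\item For every $s\in\{0,\pm1\}^d$ with exactly $t$ nonzero entries, form a \emph{candidate} set $S(s)$. It consists of $\supp(s)$ and the $m-t$ indices $i\notin\supp(s)$ with the largest values of $|(Ms)_i|$, ties being broken arbitrarily. (If $m=d$, take $[d]$ as the only candidate.)
\item Output a maximizer $\hat v$ of $x^\top Mx$ over all unit vectors $x$ supported in some candidate.
\end{enumerate}
\end{algorithm}

Step 2 computes the top eigenvectors of at most $(2d)^t$ principal submatrices of $M$, so the total time is $O(nd^2)+d^{O(t)}$.\footnote{Approximate eigenvectors suffice. The constants below leave room for an additive error $\Delta$ in the maximum.} The next theorem is a quantitative form of Theorem~\ref{thm:main}.

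\begin{theorem}\label{thm:technical}
Let $Y$ be as in \eqref{eq:model}, with $v$ a $k$-sparse unit vector, and let $0<\delta<1$. Suppose that $1\le t\le k$, $n\ge tL$ and
\[
\beta\ge\frac{1500}{\delta^2}\cdot\frac{k}{\sqrt{tn}}\sqrt L\,,\qquad\text{that is,}\qquad \beta n\ge\frac{1500\,\Delta}{\delta^2}\,.
\]
Then with high probability the output of Algorithm~\ref{alg:main} satisfies $|\iprod{\hat v,v}|\ge1-\delta$.
\end{theorem}

Assume $t\le k$ and $n\ge tL$ from now on. In particular $n\ge2$. The parameters satisfy
\begin{equation}\label{eq:parameters}
kL\le\Delta,\qquad mL\le3\Delta,\qquad nmL\le3\Delta^2 .
\end{equation}
The first inequality restates $n\ge tL$. For the second, $L\le\Lambda$ and $\Lambda\ge td^2/(k^2n)$ give $dL/\Lambda\le d\sqrt{L/\Lambda}\le\Delta$. For the third, $\Lambda\ge td/k^2$ and $t\le k$ give $m\le3k^2/t$.

Choose an orthogonal matrix $Q$, depending only on $u$, with $Qu=\norm u e_1$. Then $QW$ is standard Gaussian and independent of $u$. Let $w^\top$ be its first row and $Z\sim N(0,1)^{(n-1)\times d}$ the rest. Since $M=(QY)^\top(QY)$,
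\begin{equation}\label{eq:split}
M=yy^\top+Z^\top Z,\qquad\text{where } y=\lambda v+w \text{ is independent of } Z
\end{equation}
and $\lambda=\sqrt\beta\,\norm u$.

\begin{lemma}\label{lem:sparse}
Let $G\sim N(0,1)^{p\times d}$. With high probability, every $m$-sparse unit vector $x$ satisfies $\big|\norm{Gx}-\sqrt p\,\big|\le3\sqrt{mL}$. In particular, a vector $g\sim N(0,1)^d$ satisfies with high probability
\begin{equation}\label{eq:spread}
\norm{g_J}^2\le16mL\qquad\text{for all } J\subseteq[d]\text{ with }|J|\le m .
\end{equation}
\end{lemma}

\begin{proof}
As $m\ge d/\Lambda$, there are $\binom dm\le(ed/m)^m\le e^{mL}$ sets of $m$ columns. Apply Fact~\ref{fact:matrix} to each of them with $r=2\sqrt{mL}$. The total failure probability is at most $2e^{-mL}$, and $mL\ge\min\{k,d\}$. For \eqref{eq:spread} take $p=1$ and $x=g_J/\norm{g_J}$.
\end{proof}

\begin{lemma}\label{lem:screening}
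Let $K=\supp(v)$. With high probability, some candidate $S$ satisfies $\norm{y_{K\setminus S}}^2\le91\Delta$.
\end{lemma}

\begin{proof}
This is trivial if $m=d$, so assume $2k\le m<d$. Enlarge $K$ to a fixed set of exactly $k$ indices, which only strengthens the claim. Let $T$ consist of the $t$ indices $i\in K$ with the largest $|y_i|$. Let $s_i\in\{\pm1\}$ be the sign of $y_i$ for $i\in T$, and $s_i=0$ otherwise. Put $S=S(s)$. By \eqref{eq:split},
\[
Ms=cy+\xi,\qquad\text{where } c=\sum_{i\in T}|y_i|\ \text{ and }\ \xi=Z^\top Zs .
\]

Take any $i\in K\setminus S$ and $j\in S\setminus K$. Neither lies in $T$, so $|(Ms)_i|\le|(Ms)_j|$, and hence $c\,(|y_i|-|y_j|)\le|\xi_i|+|\xi_j|$. Also $|y_i|\le c/t$ by the choice of $T$. We obtain
\begin{equation}\label{eq:exchange}
y_i^2\le y_j^2+\frac2t\big(|\xi_i|+|\xi_j|\big).
\end{equation}
Indeed, this is clear if $|y_i|\le|y_j|$, and otherwise $y_i^2-y_j^2\le2|y_i|\,(|y_i|-|y_j|)\le\frac{2c}t(|y_i|-|y_j|)$.

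Next we bound the noise. The seed $s$ is a function of $y$, so $Zs\sim N(0,t\cdot\Id_{n-1})$. Condition on $y$ and on the columns of $Z$ indexed by $T$. This fixes $Zs$, while the other columns $Z_\ell$ remain independent and standard Gaussian. So the variables
\[
g_\ell=\frac{\xi_\ell}{\norm{Zs}}=\frac{\iprod{Z_\ell,Zs}}{\norm{Zs}},\qquad \ell\notin T,
\]
are independent $N(0,1)$. Filling in fresh Gaussians on $T$ gives a vector $g\sim N(0,1)^d$. By Fact~\ref{fact:chi} and Lemma~\ref{lem:sparse}, with high probability
\[
\norm{Zs}^2\le2nt,\qquad \sum_{\ell\in K}|g_\ell|\le\sqrt k\,\norm{g_K}\le\sqrt2\,k,\qquad\text{and both $w$ and $g$ satisfy \eqref{eq:spread}.}
\]

On this event, since $m/2\le|S\setminus K|\le m$, some $j\in S\setminus K$ has $w_j^2+g_j^2\le64L$. Moreover $y_j=w_j$, because $j\notin K$. Fix this $j$ and sum \eqref{eq:exchange} over $i\in K\setminus S$. By \eqref{eq:parameters},
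\[
\norm{y_{K\setminus S}}^2\le64kL+\frac2t\sqrt{2nt}\,\big(\sqrt2\,k+8k\sqrt L\big)\le\big(64+4+16\sqrt2\big)\Delta\le91\Delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:technical}]
Apply Lemma~\ref{lem:sparse} to $Z$ and to $w$, and use \eqref{eq:parameters}. With high probability, all $m$-sparse unit vectors $x$ and all sets $J$ of size at most $m$ satisfy
\[
\big|\norm{Zx}^2-(n-1)\big|\le6\sqrt{nmL}+9mL\le38\Delta,\qquad \norm{w_J}\le7\sqrt\Delta .
\]
Let $K$ and $S$ be as in Lemma~\ref{lem:screening}, and let $x$ be a unit vector supported in $S$ with $\iprod{y,x}=\norm{y_S}$. By \eqref{eq:split} and the maximality of $\hat v$, we have $\iprod{y,\hat v}^2+\norm{Z\hat v}^2\ge\norm{y_S}^2+\norm{Zx}^2$. Both $x$ and $\hat v$ are $m$-sparse, so
\[
\iprod{y,\hat v}^2\ge\norm{y_S}^2-76\Delta\ge\norm{y_K}^2-167\Delta .
\]
Substituting $y=\lambda v+w$, we get
\[
\lambda-7\sqrt\Delta\le\norm{y_K}\le|\iprod{y,\hat v}|+13\sqrt\Delta\le\lambda\,|\iprod{v,\hat v}|+20\sqrt\Delta .
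\]
Therefore, with high probability,
\begin{equation}\label{eq:final}
|\iprod{\hat v,v}|\ge1-27\sqrt\Delta/\lambda .
\end{equation}
By Fact~\ref{fact:chi}, with high probability $\lambda^2=\beta\norm u^2\ge\beta n/2\ge27^2\Delta/\delta^2$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d\ge3$ and let $C$ be large. The hypotheses give $t\le k$, so $\Lambda\le2+d(1+d)\le d^3$ and $tL\le4t\log d\le n$. Since $\Lambda\ge2$, we have $L\le3\log\Lambda$. Hence Theorem~\ref{thm:technical} applies with $\delta=0.01$. Its failure probability is $o(1)$ because $n\ge k\ge\log^2d$.
\end{proof}

\section{The Sparse Planted Vector Problem}

\begin{proof}[Proof of Corollary~\ref{cor:planted}]
As in the proof of Theorem~\ref{thm:main}, we have $t\le k$, $n\ge tL$ and $\min\{n,k,d\}\to\infty$. The derivation of \eqref{eq:final} used the model only through \eqref{eq:split} and the bound \eqref{eq:spread} for $w$. Both hold here with $w=0$, because $Y^\top Y=B^\top B=\lambda^2vv^\top+Z^\top Z$, where $Z$ consists of the Gaussian rows of $B$.

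Put $\rho=d\sqrt{t/n}\,/k$, so that $\rho\ge C$ and $\Delta=d\sqrt L/\rho$. Since $d>n$, we have $\Lambda\le2+2\rho^2$. By Fact~\ref{fact:chi}, $\lambda^2\ge d/2$ with probability $1-o(1)$, and then
\[
\frac{\Delta}{\lambda^2}\le\frac{2\sqrt{1+\log(2+2\rho^2)}}{\rho}\,.
\]
The right side tends to $0$ as $\rho\to\infty$, so \eqref{eq:final} gives the claim when $C$ is large enough.
\end{proof}

\phantomsection
\appendix

\section{Concentration Inequalities}\label{sec:concentration}

\begin{fact}[{\cite[Theorem II.13]{DS01}}]\label{fact:matrix}
Let $G\sim N(0,1)^{p\times q}$ and $r>0$. With probability at least $1-2e^{-r^2/2}$, every unit vector $x\in\R^q$ satisfies
\[
\sqrt p-\sqrt q-r\le\norm{Gx}\le\sqrt p+\sqrt q+r .
\]
\end{fact}

This is usually stated for $q\le p$. For $q>p$ the lower bound is vacuous, and the upper bound follows by transposing $G$.

\begin{fact}[{\cite[Lemma 1]{LM00}}]\label{fact:chi}
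Let $g\sim N(0,1)^p$ and $a>0$. With probability at least $1-2e^{-a}$,
\[
p-2\sqrt{pa}\le\norm g^2\le p+2\sqrt{pa}+2a .
\]
In particular, $p/2\le\norm g^2\le2p$ with probability at least $1-2e^{-p/16}$.
\end{fact}

\end{document}
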